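\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\oo}{\mathcal{O}}
\newcommand{\uu}{\mathcal{U}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\ww}[1]{\widehat{#1}}
\DeclareMathOperator{\intr}{int}

\title{A short proof of the existence of eigensets\\ for bilinear control systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Viscovini proved that a bilinear control system in $\rr^d$ with compact convex control range, whose projection to the sphere is accessible, has a compact set $D\not\subset\{0\}$ whose reachable set at each time $t>0$ is $e^{tR}D$, for a constant $R$. We obtain such a set in one step, as the set of limit points of weighted orbits of the unit ball. The construction needs no accessibility, irreducibility or boundedness theorem, and $R$ is the maximal growth rate of the system. Under accessibility, we check that this is Viscovini's constant.
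\end{abstract}

\section{Introduction}

Let $\Sigma$ be the bilinear control system
\begin{equation}\label{system}
\dot x=\Big(A+\sum_{i=1}^m u_i(t)B_i\Big)x,\qquad x\in\rr^d.
\end{equation}
Here $A,B_1,\dots,B_m$ are real $d\times d$ matrices, and $u$ ranges over the set $\uu$ of measurable functions from $\rr$ to a nonempty compact convex set $U\subset\rr^m$. Write $\oo_t(D)$ for the set of endpoints of the trajectories of duration $t$ that start in $D$.

Viscovini \cite[Theorem 3.12]{Viscovini} showed that, when the projection of $\Sigma$ to the unit sphere is accessible, some compact set $D\not\subset\{0\}$ satisfies
\begin{equation}\label{eigen}
\oo_t(D)=e^{tR}D\qquad\text{for all }t>0.
\end{equation}
The constant $R$ there is the supremum of the growth rates of trajectories that return to a given ray, chosen in the interior of an invariant control set. We give a short proof of this theorem, including the value of $R$.

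The proof in \cite{Viscovini} uses the control set to show that the sets $e^{-tR}\oo_t(\ball)$, where $\ball$ is the unit ball, are uniformly bounded. It then forms a decreasing intersection, and shows by a boundary argument that this intersection is not $\{0\}$. A shorter proof can be assembled from the theory of the joint spectral radius. Accessibility implies irreducibility, irreducibility implies the same uniform bound (Barabanov \cite{Barabanov}, Elsner \cite{Elsner}), and one then applies the limit semigroup of Wirth \cite{Wirth} to $\ball$. Breuillard \cite[Section 2]{Breuillard} gives a concise account of these tools in discrete time. The convex counterpart of \eqref{eigen} is the invariant body of Dranishnikov, Konyagin and Protasov \cite{Protasov96,Kozyakin}.

Both routes pass through the uniform bound, which is false for general systems. Our simplification is to dispense with it. We multiply $\oo_t(\ball)$ by the weight
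$$t\,e^{-t(R+1/n)}$$
and divide by the largest radius that occurs as $t$ varies. The resulting sets lie in $\ball$ by definition. The factor $t$ pushes the largest of them to late times, so their limit set, as $n,t\to\infty$, contains a unit vector. A shift in time changes the weight by an asymptotically constant factor, which gives \eqref{eigen}. For accessible systems the uniform bound then follows as a corollary.

The ingredients have precedents. Taking limit points at large times is the idea of the limit semigroup \cite{Wirth}. Discounting just above the critical rate goes back to Rota and Strang \cite{RotaStrang}, and forcing divergence at that rate by a slowly growing factor is a device of Patterson \cite{Patterson}. Closest in method are M\"uller and Peperko \cite[Lemma 3.5 and Theorem 3.6]{MullerPeperko}, who build approximate eigenvectors of supremum-preserving maps from slowly varying weights, treating a bounded and an unbounded case separately. We also recall a preprint of Protasov \cite{Protasov26} announcing eigensets for arbitrary linear switching systems. We could not consult its text, so we make no comparison with its proof and claim no priority for removing accessibility.

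Section \ref{prelim} fixes notation. Section \ref{rate} introduces the growth rate, and Section \ref{construction} proves the existence theorem. Section \ref{accessible} identifies the constant with that of \cite{Viscovini}, and Section \ref{examples} gives two examples.

\section{Preliminaries}\label{prelim}

We use the Euclidean norm, its closed unit ball $\ball$, and the associated operator norm. Let $\varphi_u^t$ be the fundamental matrix of \eqref{system}, with $\varphi_u^0=Id$. For $E\subset\rr^d$ and $I\subset\rr$ put
$$\oo_t(E)=\bigcup_{u\in\uu}\varphi_u^tE,\qquad \oo_I(E)=\bigcup_{t\in I}\oo_t(E),\qquad \oo^+(E)=\oo_{[0,\infty)}(E).$$
We call $E$ invariant if $\oo^+(E)\subset E$, and a star set if $[0,1]E\subset E$.

We need three standard facts. First, $\uu$ is compact and metrizable in the weak* topology, and $(t,u)\mapsto\varphi_u^t$ is continuous \cite[Chapter 4]{CK}. Second, cutting and concatenating controls gives
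\begin{equation}\label{semigroup}
\oo_s(\oo_t(E))=\oo_{t+s}(E)\qquad(s,t\ge0).
\end{equation}
Third, with $L=\max_{v\in U}\|A+\sum_i v_iB_i\|$, Gronwall's inequality gives
\begin{equation}\label{gronwall}
e^{-tL}\|x\|\le\|\varphi_u^tx\|\le e^{tL}\|x\|\qquad(t\ge0).
\end{equation}

\begin{definition}[\cite{Viscovini}]
An \emph{eigenset} of $\Sigma$ with exponent $\rho\in\rr$ is a compact set $D\not\subset\{0\}$ such that $\oo_t(D)=e^{t\rho}D$ for every $t>0$.
\end{definition}

The rest of this section is used only in Section \ref{accessible}. The map $x\mapsto x/\|x\|$ carries $\Sigma$ to a system $\ww\Sigma$ on $S^{d-1}$, whose orbits we denote by $\ww\oo$. This system is \emph{accessible} if all its forward and backward orbits have nonempty interior. An \emph{invariant control set} is a nonempty set $C\subset S^{d-1}$ that is maximal with the property that $\ww\oo^+(y)$ has closure $\overline C$ for every $y\in C$. The following facts are classical; see \cite{SussmannJurdjevic} and \cite[Theorems A.4.6 and 3.1.5]{CK}.

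\begin{proposition}\label{background}
Suppose that $\ww\Sigma$ is accessible. Then $\ww\oo_{[-\epsilon,0]}(y)$ has nonempty interior for all $y\in S^{d-1}$ and $\epsilon>0$. Invariant control sets exist. Each such set $C$ is compact and invariant, and $\emptyset\ne\intr(C)\subset\ww\oo^+(y)$ for every $y\in C$.
\end{proposition}

\section{Main results}

\subsection{The growth rate}\label{rate}

Define
$$a(t)=\max_{u\in\uu}\|\varphi_u^t\|=\max_{y\in\oo_t(\ball)}\|y\|,\qquad R=\inf_{t>0}\frac{\ln a(t)}{t}.$$
The function $a$ is continuous, $a(t+s)\le a(t)a(s)$ by \eqref{semigroup}, and $|R|\le L$ by \eqref{gronwall}. We use Fekete's lemma in the following form.

\begin{lemma}\label{fekete}
We have $a(t)\ge e^{tR}$ for all $t\ge0$. If $r>R$, then $te^{-tr}a(t)\to0$ as $t\to\infty$.
\end{lemma}
\begin{proof}
The first claim holds by the definition of $R$. For the second, take $\rho\in(R,r)$ and $T>0$ with $a(T)\le e^{T\rho}$. Replacing $t$ by $t+T$ does not increase $e^{-t\rho}a(t)$, so this function is bounded on $[0,\infty)$. Now multiply it by $te^{-t(r-\rho)}$.
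\end{proof}

\subsection{The eigenset}\label{construction}

\begin{theorem}\label{main}
Every system \eqref{system} with nonempty compact convex control range has a compact star set $D=-D\subset\ball$ that contains a unit vector and satisfies
$$\oo_s(D)=e^{sR}D\qquad\text{for all }s>0.$$
\end{theorem}
\begin{proof}
For each integer $n\ge1$ let $w_n(t)=te^{-t(R+1/n)}$. By Lemma \ref{fekete}, the function $w_na$ attains a maximum $c_n>0$ on $[0,\infty)$, say at $\tau_n$. The sets
$$D_{n,t}=\frac{w_n(t)}{c_n}\,\oo_t(\ball)\qquad(t>0)$$
therefore lie in $\ball$, and $D_{n,\tau_n}$ contains a unit vector. Define
$$D=\bigcap_{k\ge1}\ \overline{\bigcup_{n,t\ge k}D_{n,t}}\,.$$
Thus $D$ consists of the limits of convergent sequences $y_k\in D_{n_k,t_k}$ with $n_k,t_k\to\infty$. It is compact, and it is a symmetric star set because every $D_{n,t}$ is one.

Since $a(n)\ge e^{nR}$, we have
$$\tau_ne^{-\tau_nR}a(\tau_n)\ \ge\ c_n\ \ge\ w_n(n)a(n)\ \ge\ n/e.$$
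The function $te^{-tR}a(t)$ is bounded on bounded intervals, so $\tau_n\to\infty$. By compactness of the sphere, $D$ contains a unit vector.

Fix $s>0$. Linearity and \eqref{semigroup} give
\begin{equation}\label{shift}
\oo_s(D_{n,t})=q_{n,t}\,D_{n,t+s},\qquad q_{n,t}=\frac{w_n(t)}{w_n(t+s)}=\frac{t}{t+s}\,e^{s(R+1/n)},
\end{equation}
and $q_{n,t}\to e^{sR}$ as $n,t\to\infty$. It remains to pass to the limit in \eqref{shift}. In both directions below, $n_k,t_k\to\infty$ and $q_k=q_{n_k,t_k}$.

Let $y\in D$ and $u\in\uu$, and write $y=\lim y_k$ with $y_k\in D_{n_k,t_k}$. The points $q_k^{-1}\varphi_u^sy_k\in D_{n_k,t_k+s}$ converge to $e^{-sR}\varphi_u^sy$. Hence $\varphi_u^sy\in e^{sR}D$.

Conversely, let $z\in D$, and write $z=\lim z_k$ with $z_k\in D_{n_k,t_k+s}$. By \eqref{shift}, $q_kz_k=\varphi_{u_k}^sy_k$ for some $u_k\in\uu$ and $y_k\in D_{n_k,t_k}\subset\ball$. Along a subsequence, $u_k\to u\in\uu$ and $y_k\to y\in D$. Hence $e^{sR}z=\varphi_u^sy\in\oo_s(D)$.
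\end{proof}

\subsection{The accessible case}\label{accessible}

The existence proof is complete, and we now compare the constants. For a unit vector $x$, Viscovini defines
$$\xi(x)=\sup\{\alpha\in\rr:\ e^{t\alpha}x\in\oo_t(x)\text{ for some }t>0\},$$
and takes as exponent the value of $\xi$ at an interior point of an invariant control set. So Theorem \ref{main} and the next proposition give \cite[Theorem 3.12]{Viscovini} with its original constant. Describing the maximal growth rate through periodic directions goes back to Colonius and Kliemann \cite{CK93}. The covering argument in the proof is standard and also appears in \cite[Lemma 3.4]{Viscovini}.

\begin{proposition}\label{constant}
If $\ww\Sigma$ is accessible, $C$ is an invariant control set and $x\in\intr(C)$, then $\xi(x)=R$.
\end{proposition}
\begin{proof}
If $e^{t\alpha}x\in\oo_t(x)$ with $t>0$, repeating the control gives $e^{kt\alpha}\le a(kt)$ for all integers $k\ge1$. By Lemma \ref{fekete}, $\alpha\le R$. Thus $\xi(x)\le R$.

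For the reverse inequality, choose $\epsilon>0$ with $\ww\oo_{[-\epsilon,0]}(x)\subset C$, and let $V$ be the interior of this orbit. By Proposition \ref{background}, each point of $C$ can be steered into $V$, and the same control and time work for nearby points. As $C$ is compact, there is $T$ such that $\ww\Sigma$ can steer every point of $C$ to $x$ in time at most $T$.

The orbit $\oo^+(x)$ spans $\rr^d$, because its projection to the sphere has nonempty interior. After increasing $T$, we may choose a basis $x_1,\dots,x_d$ in $\oo_{[0,T]}(x)$. By equivalence of norms, there is $\delta>0$ with $\max_i\|Mx_i\|\ge\delta\|M\|$ for every matrix $M$.

Given $t>0$, we can therefore choose $u$ and $i$ with $\|\varphi_u^tx_i\|\ge\delta a(t)\ge\delta e^{tR}$. Go from $x$ to $x_i$, and then apply $u$ for time $t$. The direction stays in $C$, so we can return to the ray of $x$ in a further time at most $T$. The whole trajectory has a duration $\tau\in[t,t+2T]$, and by \eqref{gronwall} it ends at $\mu x$ with $\mu\ge\delta e^{tR-TL}$. Hence
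$$\xi(x)\ge\frac{tR-TL+\ln\delta}{\tau},$$
and the right side tends to $R$ as $t\to\infty$.
\end{proof}

The uniform bound on which the earlier proofs rest can now be read off from the eigenset.

\begin{corollary}
If $\ww\Sigma$ is accessible, or more generally if $\{0\}$ and $\rr^d$ are the only invariant subspaces of $\Sigma$, then $e^{-tR}a(t)$ is bounded for $t\ge0$.
\end{corollary}
\begin{proof}
Accessibility rules out other invariant subspaces, since a proper subspace meets the sphere in a set with empty interior. The span of the set $D$ of Theorem \ref{main} is invariant and nonzero, so $D$ contains a basis. Every matrix $e^{-tR}\varphi_u^t$ with $t\ge0$ sends this basis into $D\subset\ball$.
\end{proof}

\subsection{Examples}\label{examples}

The two obvious normalizations of $\oo_t(\ball)$ are division by $e^{tR}$ and division by $a(t)$. Each can fail, which is the reason for the weights $w_n$.

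\begin{example}
Take $\dot x_1=ux_2$, $\dot x_2=0$, with $U=[-1,1]$. Then $\max(1,t)\le a(t)\le1+t$, so $R=0$. The limit points of $\oo_t(\ball)$ as $t\to\infty$ fill the strip $|x_2|\le1$, which is not compact. On $D_{n,t}$, however, we have $|x_2|\le w_n(t)/c_n\le1/a(t)$. Thus Theorem \ref{main} yields the eigenset $D=[-1,1]\times\{0\}$.
\end{example}

\begin{example}
Take $\dot x_1=-2x_2$, $\dot x_2=x_1/2$, with no control. The nonzero trajectories traverse the level curves of $x_1^2+4x_2^2$ with period $2\pi$, and $R=0$. The sets $\oo_t(\ball)/a(t)$ lie in $\ball$ and equal $\ball$ whenever $t$ is a multiple of $2\pi$. Their limit set is therefore $\ball$, which is not an eigenset. The set in Theorem \ref{main} is a compact invariant star set of radius one, so it is the ellipse $D=\{x:\ x_1^2+4x_2^2\le1\}$.
\end{example}

\begin{thebibliography}{99}

\bibitem{Barabanov} N. E. Barabanov. \emph{On the Lyapunov exponent of discrete inclusions I--III}. Avtomat. i Telemekh. (1988).

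\bibitem{Breuillard} E. Breuillard. \emph{On the joint spectral radius}. arXiv:2103.09089 (2021).

\bibitem{CK93} F. Colonius and W. Kliemann. \emph{Minimal and maximal Lyapunov exponents of bilinear control systems}. J. Differential Equations 101 (1993): 232--275.

\bibitem{CK} F. Colonius and W. Kliemann. \emph{The dynamics of control}. Birkh\"auser, 2000.

\bibitem{Elsner} L. Elsner. \emph{The generalized spectral-radius theorem: an analytic-geometric proof}. Linear Algebra Appl. 220 (1995): 151--159.

\bibitem{Kozyakin} V. Kozyakin. \emph{Notes on simplifying the construction of Barabanov norms}. arXiv:2509.02230 (2025).

\bibitem{MullerPeperko} V. M\"uller and A. Peperko. \emph{On the Bonsall cone spectral radius and the approximate point spectrum}. arXiv:1612.01755 (2016).

\bibitem{Patterson} S. J. Patterson. \emph{The limit set of a Fuchsian group}. Acta Math. 136 (1976): 241--273.

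\bibitem{Protasov96} V. Yu. Protasov. \emph{The joint spectral radius and invariant sets of linear operators}. Fundam. Prikl. Mat. 2 (1996): 205--231.

\bibitem{Protasov26} V. Yu. Protasov. \emph{Eigensets of switching dynamical systems}. Preprint (2026). Cited from memory; details not verified.

\bibitem{RotaStrang} G.-C. Rota and G. Strang. \emph{A note on the joint spectral radius}. Indag. Math. 22 (1960): 379--381.

\bibitem{SussmannJurdjevic} H. J. Sussmann and V. Jurdjevic. \emph{Controllability of nonlinear systems}. J. Differential Equations 12 (1972): 95--116.

\bibitem{Viscovini} E. C. Viscovini. \emph{Existence of eigensets on bilinear control systems}. arXiv:2409.11194 (2024).

\bibitem{Wirth} F. Wirth. \emph{The generalized spectral radius and extremal norms}. Linear Algebra Appl. 342 (2002): 17--40.

\end{thebibliography}

\end{document}
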